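# Tight Fundamental Limits on the Collision Rate of Sensor-Based Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how rarely a robot can collide when it must rely on a given imperfect sensor. The robot flies through a sparse random obstacle field, in any dimension, with limits on its velocity, acceleration or higher derivatives. Let $w(r)$ be the number of cells it can steer to in $r$ steps, and let $\varepsilon_r$ be the error probability of classifying one cell from $r$ steps away. For a broad class of sensors, we show that the best long-run collision rate $\lambda^\star$ over all policies is governed by
$$\min_r\; w(r)\log(1/\varepsilon_r).$$
This quantity equals $\log(1/\lambda^\star)$ up to a constant factor when one distance scale dominates, and up to a polylogarithmic factor in general. The limit is attained, to the same accuracy, by a planner that sees only a thresholded occupancy map. The formula shows when a robot is limited by noise and when by range. It also shows that fusing two sensors can multiply their safety exponents. For general finite tasks with a finite horizon, we additionally find the exact failure exponent in terms of an $f$-informativity of random open-loop plans.

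## I. Introduction

How safe can a robot be made if its sensors are fixed and everything else is unrestricted? Majumdar, Mei and Pacelli [1] began a general study of this question. Their motivating case was a vehicle that carries only cameras: does that choice put a floor under its collision rate? They bounded the reward of every policy in terms of the information that the sensor supplies.

Two obstacles keep such bounds from answering the motivating question. First, they are one-sided, so they do not say whether any policy comes close. Second, they saturate. The one-step Kullback–Leibler bound of [1] permits certain success once the information exceeds $\log(1/R^\perp)$, where $R^\perp$ is the open-loop success probability. If a small fraction $\rho$ of space is blocked, this takes only $O(\rho)$ nats. Useful sensors supply far more, and the collision rates of interest are very small.

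This paper gives a two-sided answer for obstacle avoidance over an unbounded horizon. Informally,
$$\log\frac1{\text{best collision rate}}\;\approx\;\min_r\;\big(\text{cells reachable in $r$ steps}\big)\times\log\frac1{\text{error per cell at distance } r}.\tag{1}$$

To read (1), consider a wall that is wide enough to block every maneuver once the robot is $r$ steps away. The robot is lost if it overlooks each cell of the wall until then. The product in (1) measures how unlikely this is. The main content of (1) is that a well-designed robot has no much likelier way to fail. Clutter, false alarms and late detections at many distances cannot combine into a much more probable trap.

**Statement of contributions.** The main result is a precise, non-asymptotic form of (1) (Theorem 1). It allows continuous actions, actuation limits of any order, and sensor errors that depend on distance and are correlated over time. Its two halves are an impossibility bound for all policies and an explicit policy (Algorithm 1). We use it to derive scaling laws for range-limited sensors, camera-like sensors and their fusion. A second result (Theorem 2) treats arbitrary finite tasks with a finite horizon. It gives the exact rate at which the failure probability decays with the number of sensor frames per step. In both results, a good feedback policy is obtained from an open-loop plan that is hard to predict.

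### A. Related Work

**General-purpose limits.** The Fano-type bounds of [1] were strengthened by Pacelli and Theodorou [2] using the Gibbs variational principle. These bounds apply to more general systems than Theorem 1, but they come without a matching policy.

**Flight through random obstacles.** Karaman and Frazzoli [3] and Choudhury, Scherer and Bagnell [5] use percolation to find critical speeds when all obstacles are known. The closest precursor of Theorem 1 is [4], which studies planar flight through a Poisson forest with an exact sensor of limited range. Limited range is also studied for reward collection in [6], and latency in [7]. We are not aware of earlier matching bounds for noisy, distance-dependent sensing.

**Error exponents.** For one-step decision problems, exponents given by multi-hypothesis Chernoff information go back to Torgersen [15]; see Park and Lee [16] for a recent treatment. Small-noise limits of partially observed control problems are known to give deterministic games [17]. Theorem 2 extends the one-step exponents to feedback.

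**Proof techniques.** Unpredictable paths were introduced by Benjamini, Pemantle and Peres [8]. Building them as sums over scales is due to Häggström and Mossel [9]. We turn such a path into a causal controller by the method of conditional expectations [11]. The recursion that discounts harmless clutter resembles that of Derrida and Retaux [12].

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the maximum norm, $\lfloor\cdot\rfloor$ for coordinatewise rounding down, $x_+=\max(x,0)$ and $\Delta y_t=y_t-y_{t-1}$. The positive constants $c,C$ may change from line to line. They depend only on the integers $d,m,h$ introduced below. We write $X\asymp Y$ if $cY\le X\le CY$.

### B. Problem Statement

**Dynamics.** At time $t$ the robot is in layer $t$ of the environment, at lateral position $y_t\in\mathbb R^d$. We set $y_t=0$ for $t\le0$. A trajectory is *feasible* if
$$\|\Delta^i y_t\|\le u_i\qquad\text{for all } t \text{ and } i=1,\dots,m,$$
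where $u_i\in[1,\infty]$ and $\min_i u_i=1$. Define
$$b(r):=\min_i u_ir^i,\qquad w(r):=b(r)^d .$$
Thus $b(r)$ is the scale of the lateral maneuvers available in $r$ steps, and $w(r)$ is the corresponding number of cells. Note that
$$b(1)=1,\qquad b(r)\ge r,\qquad 2b(r)\le b(2r)\le 2^m b(r).\tag{2}$$

**Environment.** Each cell $(t,x)$, with $t\ge1$ and $x\in\mathbb Z^d$, is occupied with probability $\rho>0$. Put $\ell:=\log(1/\rho)$. The robot collides at time $t$ if some cell $(t,x)$ with $\|x-\lfloor y_t\rfloor\|\le h$ is occupied. Here $h\ge0$ is its radius, and $H:=(2h+1)^d$ is its footprint.

**Sensor.** Each cell has an occupancy $Z\in\{0,1\}$ and readings $O^{(1)},O^{(2)},\dots$. For a cell in layer $t$, the reading $O^{(r)}$ is delivered at time $\max(t-r,0)$.

**Assumption 1 (Independent cells).** The sequences $(Z,O^{(1)},O^{(2)},\dots)$ are independent and identically distributed across cells.

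Within one cell the joint law is arbitrary. The model therefore includes limited range, latency, missed detections, persistent errors and suites of several sensors. It does not include occlusion.

A policy chooses $y_t$ from the readings delivered by time $t-1$, possibly at random, and must produce a feasible trajectory. Let $R_T^\star$ be the supremum over policies of the probability of no collision at times $1,\dots,T$.

**Goal:** Determine the optimal *collision rate*
$$\lambda^\star:=\limsup_{T\to\infty}-\tfrac1T\log R_T^\star .$$

## III. Background

### A. Divergence and Informativity

Let $\mathbb D$ denote the Kullback–Leibler divergence. For a sensor $\sigma(o|s)$ and a random state $s$, the $f$-informativity with $f=-\log$ is
$$\mathbb I_{-\log}(s;o):=\inf_q\ \mathbb E_s\,\mathbb D\big(q\,\|\,\sigma(\cdot|s)\big)=-\log\int e^{\mathbb E_s\log\sigma(o|s)}\,do.\tag{3}$$
The minimizing $q$ is proportional to the integrand. This quantity belongs to the family used in [1] and is also called umlaut information [18].

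### B. Three Probabilistic Inequalities

In the first two statements, $z$ is a finite vector with independent coordinates.

**Finner's inequality [13].** Let each of finitely many functions $f_\alpha\ge0$ depend only on the coordinates in a nonempty set $S_\alpha$. Suppose the weights $\nu_\alpha\ge0$ satisfy $\sum_{\alpha:\,i\in S_\alpha}\nu_\alpha\le1$ for every coordinate $i$. Then
$$\mathbb E\prod_\alpha f_\alpha(z)^{\nu_\alpha}\le\prod_\alpha\big(\mathbb Ef_\alpha(z)\big)^{\nu_\alpha}.$$

**Talagrand's inequality [14, Theorem 3.1.1].** Let $\mathcal D$ be a set of vectors and $q\ge2$ an integer. Let $N(z)$ be the minimum, over $z^1,\dots,z^q\in\mathcal D$, of the number of coordinates $i$ with $z_i\notin\{z_i^1,\dots,z_i^q\}$. Then
$$\mathbb E\,q^{N(z)}\le\mathbb P(z\in\mathcal D)^{-q}.$$

**Lovász local lemma [11, Lemma 5.1.1].** Suppose that each of $T$ events has probability at most $p$ and is mutually independent of all but at most $D\ge1$ of the others. If $4pD\le1$, then with probability at least $(1-2p)^T$ none of them occurs.

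## IV. The Collision-Rate Law

Let $p_r:=\mathbb P(Z=1\mid O^{(k)},\,k\ge r)$ be the posterior probability that a cell is occupied when it is $r$ steps ahead. The best classifier at that distance has error $\varepsilon_r:=\mathbb E\min(p_r,1-p_r)$. This error is non-decreasing in $r$ and at most $\rho$.

**Definition 1 (Reachable information).** Let $J(r):=\log(1/\varepsilon_r)$. The *reachable information* of the sensor for the robot is
$$\mathcal I:=\min_{r\ge1}w(r)J(r).$$
We assume $\mathcal I<\infty$, which only excludes a sensor that is exact at every distance. The *number of competing scales* is
$$\Lambda:=\sum_{j\ge0}\left(\frac{\mathcal I}{w(2^j)J(2^j)}\right)^{1/d}.$$

If $\ell\ge1$, then by (2) the $j$th term is at most $\min(1,2^{-j}\mathcal I^{1/d})$. Hence
$$\Lambda\le3+\log_2\mathcal I .$$
If $w(r)J(r)$ grows like a power of $r$ on each side of its minimum, then $\Lambda$ is bounded by a constant.

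The impossibility bound uses a closely related quantity, $\bar J(r):=\mathbb E\log(1/p_r)$.

**Definition 2 (Regular sensor).** A sensor is *$\kappa$-regular* if $\bar J(r)\le\kappa J(r)$ for all $r$.

**Theorem 1 (Collision-rate law).** *There are constants $\rho_0,c,C>0$, depending only on $d,m,h$, such that for all $\rho\le\rho_0$ and every sensor satisfying Assumption 1,*
$$c\,\frac{\mathcal I}{\Lambda^d}\;\le\;\log\frac1{\lambda^\star}\;\le\;C\inf_{r\ge1}w(r)\bar J(r).\tag{4}$$
*In particular, every $\kappa$-regular sensor satisfies*
$$c\,\frac{\mathcal I}{\Lambda^d}\;\le\;\log\frac1{\lambda^\star}\;\le\;C\kappa\,\mathcal I .$$

*Proof.* The right inequality is proved in Appendix A by the wall argument of Section I. The point needing care is that the robot can steer toward regions that look unusually clear. A count of feasible routes shows that it cannot do so most of the time. The left inequality is achieved by the policy of Section V, and its proof is completed in Appendix D. ∎

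Standard noise models are regular.

**Proposition 1 (Regular noise models).** *Suppose the readings are independent given $Z$, with densities $P_{k,0}$ and $P_{k,1}$ at distance $k$. Let $B_k:=-\log\int\sqrt{P_{k,0}P_{k,1}}$. Then*
$$J(r)\ge\frac\ell2+\sum_{k\ge r}B_k,\qquad \bar J(r)\le\ell+\sum_{k\ge r}\mathbb D(P_{k,0}\|P_{k,1}).\tag{5}$$
*Additive Gaussian noise, with any dependence on distance, is therefore $4$-regular. A sensor with miss probability $p_{\rm miss}>0$, meaning that $P_{k,1}\ge p_{\rm miss}P_{k,0}$, is $(4+2\log(1/p_{\rm miss}))$-regular.*

*Proof.* Let $P_0,P_1$ be the laws of all readings from distance at least $r$. The first bound follows from $\varepsilon_r=\int\min(\rho P_1,(1-\rho)P_0)\le\sqrt\rho\int\sqrt{P_0P_1}$. Bayes' rule gives $\bar J(r)=\ell+\mathbb D(\rho P_1+(1-\rho)P_0\|P_1)$, and convexity gives the second bound.

For a Gaussian shift, $\mathbb D=4B_k$. For the last claim, put $V=1/p_{\rm miss}$ and use $x\log x-x+1\le(2+\log V)(\sqrt x-1)^2$ for $0\le x\le V$. This gives $\mathbb D\le2(2+\log V)B_k$. ∎

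## V. A Policy That Attains the Limit

The policy flags suspicious cells and steers around them with a sum of maneuvers of lengths $1,2,4,\dots$. Long maneuvers are fixed early, from distant and unreliable readings. Short ones are held in reserve for late detections.

We describe the policy for a field with layers $t\in\mathbb Z$. The start at time $0$ is handled in Appendix D. Put
$$\beta:=\frac{\mathcal I}{\Lambda^d}=\Big(\sum_{j\ge0}\big[w(2^j)J(2^j)\big]^{-1/d}\Big)^{-d}.\tag{6}$$
Then $2^{-d}\ell\le\beta\le w(2^j)J(2^j)$ for all $j$. Let $K\ge0$ be the least integer with $w(2^K)\ell\ge\beta$.

**Perception.** Let $r_g:=2^{g+4}$. A cell is *flagged in generation $g$* if $g$ is the largest index in $\{0,\dots,K\}$ with $p_{r_g}\ge1/2$. If there is no such index, the cell is unflagged. Let $z^g$ be the indicator of generation $g$. Its value at a cell is known once that cell is $r_g$ steps ahead. Define
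$$J_g:=\min\{J(r_{g+1}),\beta\}\ \ (g<K),\qquad J_K:=\min\{\ell,\beta\},\qquad k_g:=\lfloor J_g/40\rfloor .$$

**Maneuvers.** Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. For a small constant $\eta>0$ and $0\le j\le K$, set
$$A_j:=\eta\sum_{g\le j}2^{(j-g)/2}\Big(\frac\beta{J_g}\Big)^{1/d},\qquad Y_j(t):=\sum_{n\in\mathbb Z}\xi_{j,n}\,\phi(2^{-j}t-n),$$
with coefficients $\xi_{j,n}\in\{0,\dots,\lfloor A_j\rfloor\}^d$. The amplitudes satisfy
$$A_j\ge\sqrt2\,A_{j-1},\qquad A_j\ge\eta2^{j/2},\qquad A_j^d\ge\eta^d\beta/J_j.\tag{7}$$

The *level-$j$ blocks* are $B_{j,n}:=\{n2^j,\dots,(n+1)2^j-1\}$. On $B_{j,n}$, the maneuver $Y_j$ involves only $\xi_{j,n-1},\xi_{j,n},\xi_{j,n+1}$, and $\xi_{j,n}$ has weight exactly one. We write $\mathbb E_\xi$ for the average over independent uniform coefficients.

**Loads.** Given a nonnegative function $z$ on cells, a path $y$ and *allowances* $\theta_0,\theta_1,\dots\ge0$, define
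$$L_{-1}(\{t\};y):=\max\{z(t,x):\|x-\lfloor y_t\rfloor\|\le h\},$$
$$L_j(B;y):=\Big(\sum_{B'\prec B}\mathbb E_\xi\,L_{j-1}(B';\,y+Y_j)-\theta_j\Big)_+.\tag{8}$$
Here $B$ is a level-$j$ block, and $B'\prec B$ ranges over its two halves. For $j=0$ there is the single term $B'=B$.

Without allowances, the load is the expected number of collisions in $B$ if all remaining maneuvers are random. That number grows with the block length even in harmless clutter. The allowances remove this growth. We write $L_j^g$ for the load of $z^g$, using the allowances $\theta^{(k_g)}$ of Proposition 3 below.

> **Algorithm 1: Multiscale Obstacle Avoidance**
>
> For $j=K,K-1,\dots,0$:
>
> 1. Let $y^{>j}:=\sum_{i>j}Y_i$. For each $n$, define the following function of $\xi_{j,n-1},\xi_{j,n},\xi_{j,n+1}$:
> $$G_n:=\sum_{g\ge j}\ \sum_{B'\prec B_{j,n}}L^g_{j-1}(B';\,y^{>j}+Y_j).$$
> 2. In rounds $e=0,1,2$, fix each $\xi_{j,n}$ with $n\equiv e\pmod3$ to minimize the average of $G_{n-1}+G_n+G_{n+1}$ over the coefficients not yet fixed. Break ties lexicographically.
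>
> Follow the trajectory $y:=\sum_{j=0}^KY_j$.

The next result shows that the algorithm can run online. It also shows that each generation of flags is charged only once, with no loss from one level to the next.

**Proposition 2 (Pathwise guarantee).** *For a sufficiently small constant $\eta$, the following hold.*

1. *Every choice of coefficients satisfies the actuation limits.*
2. *The path $y^{>g}$ depends only on $z^{g+1},\dots,z^K$. The position $y_t$ depends on $z^g$ only through layers at distance less than $14\cdot2^g$ from $t$.*
3. *For every time $s$,*
$$\sum_gL^g_{-1}(\{s\};y)\le\sum_gF_g+25\sum_{g,j}\theta_j^{(k_g)},\qquad F_g:=\sum_{|n-\lfloor s/2^g\rfloor|\le12}L_g^g(B_{g,n};y^{>g}).$$

*Proof.* See Appendix B. ∎

It remains to show that each charge $F_g$ is very unlikely to be large.

**Proposition 3 (Load of a random field).** *There is a constant $k_0$ such that each integer $k\ge k_0$ admits allowances $\theta^{(k)}$, with $\sum_j\theta_j^{(k)}\le2^{1-k}$, that have the following property. Let $z$ have independent $\{0,1\}$ entries with means at most $2^{-40k}/H$. Fix a path $y$ and a level $j\le K$. Let $F$ be the sum of $L_j(B;y)$ over any $25$ distinct level-$j$ blocks. Then there is a function $N(z)\ge0$ with*
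$$F\le2^{-k}+HA_j^{-d}N,\qquad\mathbb E\,2^{kN}\le\exp(2^{-k}).$$

*Proof.* See Appendix C. Finner's inequality shows that the mean load is small at every level. Talagrand's inequality then gives a tail exponent proportional to the full cross-section $A_j^d$. ∎

## VI. Exact Limit for General Finite-Horizon Tasks

We now turn to the general setting of [1], with a finite action set $\mathcal A$, a horizon $T$, and an outcome that is either success or failure.

A *scenario* $\omega$ is drawn from a finite set on which the prior is positive. It determines the states $s_t(\omega,a_{0:t-1})$. Every finite-state system can be written this way, by letting $\omega$ list the initial state and the outcome of each possible transition. The action sequence $a$ fails on a set $\mathrm{Fail}(a)$ of scenarios. We assume these sets are nonempty, since otherwise some open-loop plan is perfect.

Before choosing $a_t$, the robot receives $M$ independent frames from $\sigma(\cdot|s_t)$. We assume that the divergences between the laws $\sigma(\cdot|s)$ are finite. Let $P_M^{\rm fail}$ be the least failure probability of any policy.

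**Definition 3 (Trap information).** A *trap* is a map $\tau$ that assigns to each action sequence $a$ a scenario $\tau(a)\in\mathrm{Fail}(a)$. Given a distribution $\mu$ on action sequences, draw $a\sim\mu$, set $s_t=s_t(\tau(a),a_{0:t-1})$, and draw one frame $o_t\sim\sigma(\cdot|s_t)$. Define
$$U(\tau,\mu):=\sum_{t=0}^{T-1}\mathbb I_{-\log}(s_t;o_t\mid a_{0:t-1}).$$
Each term is (3), computed given the past actions and then averaged over them.

**Theorem 2 (Exact failure exponent).**
$$\lim_{M\to\infty}-\frac1M\log P_M^{\rm fail}=\min_\tau\max_\mu U(\tau,\mu).$$

*Proof.* See Appendix E. ∎

The right side involves no feedback policy. Given the past actions, $s_t$ is random only through the future actions, so a deterministic plan scores zero. As in Algorithm 1, safety comes from keeping several futures open, which forces a trap to disguise many different states at once.

## VII. Examples

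We apply Theorem 1 to a robot whose only actuation limit is on its $m$th derivative. Then $w(r)=r^\nu$, where $\nu:=md$. A planar robot has $\nu=1$ under a velocity limit and $\nu=2$ under an acceleration limit. An acceleration-limited drone has $\nu=4$.

Let the readings be Gaussian, and let $\Gamma(r)\in[0,\infty]$ be the total signal-to-noise ratio for one cell from distances $r$ and beyond. Put $Q(r):=r^\nu(\ell+\Gamma(r))$. By (4), (5) and (6),
$$c\Big(\sum_jQ(2^j)^{-1/d}\Big)^{-d}\le\log\frac1{\lambda^\star}\le C\min_rQ(r).\tag{9}$$

### A. Noise Versus Range

**Sensor.** Each frame has signal-to-noise ratio $S$ up to distance $r_{\max}$, and carries no signal beyond it.

**Results.** For $r\le r_{\max}/2$ we have $Q(r)\asymp r^\nu(\ell+Sr_{\max})$, and $Q(r)\ge r^\nu\ell$ always. The sum in (9) is thus bounded by two geometric series. Taking $r=1$ and $r=r_{\max}+1$ on the right gives
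$$\log(1/\lambda^\star)\asymp\min\{\ell+Sr_{\max},\ \ell\,r_{\max}^\nu\}.$$
Reducing noise improves the order of the exponent until $S\asymp\ell r_{\max}^{\nu-1}$. After that, the robot needs more range or more agility.

### B. A Camera-Like Sensor

**Sensor.** A frame at distance $k$ has signal-to-noise ratio $Sk^{-1-\alpha}$, with $\alpha>0$ and $S\ge\ell$. Then $\Gamma(r)\asymp Sr^{-\alpha}$, where constants may now depend on $\alpha$. Noise with standard deviation proportional to $k^2$, as for stereo depth, corresponds to $\alpha=3$.

**Results.** Here $Q(r)\asymp\ell r^\nu+Sr^{\nu-\alpha}$, so (9) gives
$$\log(1/\lambda^\star)\asymp\begin{cases}S,&\nu>\alpha,\\[2pt] \ell\,(S/\ell)^{\nu/\alpha},&\nu<\alpha.\end{cases}$$
At $\nu=\alpha$ the exponent lies between $cS/\log^dS$ and $CS$.

The robot's dynamics thus decide which part of the sensor's range matters. An agile robot is limited by errors at close range. A less agile one is limited by errors at distance $(S/\ell)^{1/\alpha}$. With $\alpha=3$, the three robots above have exponents of order $S^{1/3}$, $S^{2/3}$ and $S$.

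### C. Fusing Two Sensors

**Sensors.** The first sensor sees arbitrarily far, but its errors persist. It reports the same value $\sqrt S\,Z+W$ at every distance, with $W$ standard normal. The second is exact up to distance $r_{\max}$ and blind beyond it.

**Results.** In each case the sum in (9) is geometric.

| Sensors | Order of $\log(1/\lambda^\star)$ |
|---|---|
| Long-range only | $\ell+S$ |
| Short-range only | $\ell\,r_{\max}^\nu$ |
| Both | $(\ell+S)\,r_{\max}^\nu$ |

If the sensors acted as independent backups, one would expect their exponents to add. Here the exponents, measured in units of $\ell$, multiply. The short-range sensor catches isolated mistakes, so a collision requires the long-range sensor to be wrong about a whole wall.

## VIII. Discussion and Conclusions

For regular sensors in a sparse obstacle field, the optimal collision rate is governed by two curves. One is the size of the robot's reachable set, and the other is the error of a single-cell detector as a function of distance. Both can be found without solving a control problem. Theorem 1 also limits what end-to-end control can gain over mapping followed by planning. No policy improves on the exponent guaranteed for Algorithm 1 by more than a factor $C\kappa\Lambda^d$.

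**Challenges and future work.** Theorem 1 gives the order of the exponent. Its constants are far from optimized, so it does not yet provide numerical certificates.

We do not know whether the factor $\Lambda^d$ can be removed. It arises because the scales share the actuators in fixed proportions. Hoffman's limit on unpredictable paths [10] suggests that removing it would require proportions that adapt to the obstacles.

Other open cases are irregular sensors, for which the two sides of (4) can be far apart, and densities up to the percolation threshold. Occlusion and errors correlated across cells also remain open.

## Appendix: Proofs

### A. The Right Inequality in Theorem 1

Fix $r$ with $\bar J(r)<\infty$. Choose $i$ with $u_ir^i=b(r)$, and put $v:=\lceil b(r)\rceil$. Tile each layer $r,2r,\dots$ by cubes of $v^d$ cells, indexed by $\mathbb Z^d$. The *wall* $W(n,x)$ is the union of the $3^d$ cubes in layer $nr$ whose indices are within distance one of $x$. It has at most $6^dw(r)$ cells.

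**The robot commits to a wall.** Let $\hat y_n$ be the position at time $nr$ that would result from setting $\Delta^iy=0$ after time $(n-1)r$. Summing $i$ times gives $\|y_{nr}-\hat y_n\|\le u_ir^i\le v$. Hence the robot passes through $W(n,\hat x_n)$, where $\hat x_n:=\lfloor\hat y_n/v\rfloor$ is known at time $(n-1)r$. If this wall is fully occupied, the robot collides.

**There are few routes.** An $i$th difference of the sequence $(y_{nr})_n$ is a sum of $r^i$ values of $\Delta^iy$, so its norm is at most $v$. The integer sequence $x_n:=\lfloor y_{nr}/v\rfloor$ therefore has $i$th differences of norm at most $1+2^i$. It vanishes for $n\le0$, and $\|\hat x_n-x_n\|\le1$. Thus at most $C_1^N$ sequences $(\hat x_1,\dots,\hat x_N)$ can occur, for a constant $C_1$. Call them routes.

**Most walls on every route remain possible.** Let $\Pi(n,x)$ be the product of the posteriors $p_r$ over the cells of $W(n,x)$. Call the wall *cleared* if
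$$\Pi(n,x)<\delta:=\exp\big(-C_2w(r)\bar J(r)\big).$$
By Markov's inequality for $\log(1/\Pi)$, a given wall is cleared with probability at most $6^d/C_2$. Walls in distinct layers are independent. So the probability that some route has at least $N/2$ cleared walls is at most
$$C_1^N\,2^N\,(6^d/C_2)^{N/2}\le e^{-N}$$
for a large enough constant $C_2$.

**Conclusion.** Let $\mathcal F_n$ be generated by the policy's randomness, the readings delivered by time $nr$, and the occupancies of the layers up to $nr$. By Assumption 1, the wall $W(n,\hat x_n)$ is fully occupied with conditional probability $\Pi(n,\hat x_n)$ given $\mathcal F_{n-1}$.

Let $U_n$ count the uncleared walls among the first $n$ on the robot's route. Then
$$\mathbf 1\{\text{none of these $n$ walls is fully occupied}\}\,(1-\delta)^{-U_n}$$
is a supermartingale with initial value one. Therefore
$$R_{Nr}^\star\le e^{-N}+(1-\delta)^{N/2}\le2e^{-\delta N/2},$$
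which gives $\lambda^\star\ge\delta/(2r)$. Jensen's inequality gives $\bar J(r)\ge\ell\ge1$, so $\log(2r)\le r\le w(r)\bar J(r)$. Thus $\log(1/\lambda^\star)\le(C_2+1)w(r)\bar J(r)$. ∎

### B. Proof of Proposition 2

**Part 1.** For $g<K$, we have $(\beta/J_g)^{1/d}\le1+(\beta/J(2^{g+5}))^{1/d}$ and $b(2^g)\ge2^{-5m}b(2^{g+5})$. The choice of $K$ gives $(\beta/J_K)^{1/d}\le b(2^K)$. By (6),
$$\sum_g\frac{(\beta/J_g)^{1/d}}{b(2^g)}\le3+2^{5m}.$$
Since $b(2^j)\ge2^{j-g}b(2^g)$ for $j\ge g$, it follows that $\sum_jA_j/b(2^j)\le4\eta(3+2^{5m})$.

At most three translates of $\phi$ are nonzero at any point. Hence
$$\|\Delta^iY_j\|\le CA_j2^{-ij}\le Cu_iA_j/b(2^j).$$
Summing over $j$ proves the claim for small $\eta$.

**Part 2.** Level $j$ uses only generations $g\ge j$, which proves the first statement.

The sum $G_{n-1}+G_n+G_{n+1}$ involves only coefficients with indices within $2$ of $n$. So a coefficient $\xi_{j,n}$ fixed in round $0$, $1$ or $2$ is determined by the functions $G_{n'}$ with $|n'-n|$ at most $1$, $3$ or $5$, respectively. Thus $Y_j(t)$ is determined by $y^{>j}$ and $z^j,\dots,z^K$ on layers at distance less than $7\cdot2^j$ from $t$. Iterating over levels, the dependence on $z^g$ extends less than $7\sum_{j\le g}2^j<14\cdot2^g$ layers.

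**Part 3.** Fix a level $j$. Let $G_n^{(e)}\ge0$ be the average of $G_n$ over the coefficients still free after $e$ rounds.

In any round, the triples $\{n-1,n,n+1\}$ centered at the indices being fixed partition $\mathbb Z$. The sum over a triple depends on exactly one of the coefficients being fixed. That coefficient is chosen to minimize it, so the sum does not increase.

For an interval $I$, let $I^{+k}$ be its enlargement by $k$ on each side. Every triple that meets $I$ lies in $I^{+2}$, so $\sum_IG_n^{(e+1)}\le\sum_{I^{+2}}G_n^{(e)}$. After three rounds, (8) gives
$$\sum_{n\in I}G_n\le\sum_{n\in I^{+6}}\sum_{g\ge j}\Big(L_j^g(B_{j,n};y^{>j})+\theta_j^{(k_g)}\Big).\tag{10}$$

Let $n_j:=\lfloor s/2^j\rfloor$, and define
$$V_j:=\sum_{g\ge j}\sum_{|n-n_j|\le12}L_j^g(B_{j,n};y^{>j}),\qquad V_{-1}:=\sum_gL_{-1}^g(\{s\};y).$$
Every block in $V_{j-1}$ has its parent index in $I=[n_j-6,n_j+6]$. Separate the term $g=j-1$ and apply (10). With $F_{-1}:=0$, this gives
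$$V_{j-1}\le F_{j-1}+V_j+25\sum_{g\ge j}\theta_j^{(k_g)}.$$
Since $V_K=F_K$, summing over $j$ finishes the proof. ∎

### C. Proof of Proposition 3

Write $L^{z,\theta}$ to display the field and the allowances. We use three properties of (8), each obtained by induction on the level.

- **(L1)** The load is non-decreasing in $z$, and $L^{z+z',\theta+\theta'}\le L^{z,\theta}+L^{z',\theta'}$.
- **(L2)** Setting some allowances to zero can only increase the load. For binary $z$ and $j\ge0$, we have $L_j\le2^j$.
- **(L3)** $L_j^{z,0}(B;y)\le HA_j^{-d}\sum_{t\in B}\sum_xz(t,x)$.

For (L3), expand the recursion and condition on all coefficients except the one that has weight one on $B$. That coefficient is uniform on at least $A_j^d$ integer points. At most $H$ of them put a given cell in the robot's footprint.

**Step 1: the mean load is small.** Define preliminary allowances by $\vartheta_{4i}:=2^{-i/4}$ for $i\in\{8k,32k,128k,\dots\}$, and $\vartheta_j:=0$ at all other levels. Their sum is at most $2^{1-2k}$.

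Let $e_j$ be the supremum of $\mathbb E_zL_j^{z,\vartheta}(B;y)$ over level-$j$ blocks and fixed paths. Then $e_0\le2^{-40k}$ and $e_j\le2e_{j-1}$. In particular $e_i\le2^{-4i}$ for $i=8k$, if $8k\le K$. We claim that, for $i$ in the list above with $4i\le K$,
$$e_i\le2^{-4i}\quad\Longrightarrow\quad e_{4i}\le2^{-16i}.\tag{11}$$

Fix a level-$4i$ block $B$ and a path $y$. By (L2), $L_{4i}(B;y)\le(X-2^{-i/4})_+$, where
$$X:=\sum_{B'}\mathbb E_\xi\,L_i(B';y'),\qquad y':=y+Y_{4i}+\dots+Y_{i+1}.$$
The sum runs over the $2^{3i}$ level-$i$ blocks in $B$.

By (7), the maneuvers of levels at most $i$ add up to a vector in $[0,11A_i]^d$. So $L_i(B';y')$ depends only on the cells $(t,x)$ with
$$t\in B',\qquad x-y'_t\in(-h-1,\,11A_i+h]^d.$$
For large $k_0$, (7) gives $A_i\ge2h+2$. Condition on everything except one coordinate of the level-$4i$ coefficient that has weight one on $B$. This shows that a given cell lies in the set above with $\xi$-probability at most
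$$12A_i/A_{4i}\le\delta:=12\cdot2^{-3i/2}.$$

Apply Finner's inequality with indices $\alpha=(B',\xi)$, weights $\mathbb P(\xi)/\delta$, and functions $f_\alpha=\exp(2^{-i}L_i(B';y'))$. Each cell receives total weight at most one, and the weights sum to $2^{3i}/\delta$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ef_\alpha\le\exp(2^{1-i}e_i)$. With $\gamma:=2^i\delta=12\cdot2^{-i/2}$, we obtain
$$\mathbb E\,e^{X/\gamma}\le\exp\big(2^{3i+1}e_i/\gamma\big)\le\exp\big(2^{1-i}/\gamma\big).$$
Using $x_+\le\gamma e^{x/\gamma}$, and taking $k_0$ large,
$$\mathbb E(X-2^{-i/4})_+\le\gamma\exp\Big(-\frac{2^{-i/4}-2^{1-i}}\gamma\Big)\le\exp\big(-2^{i/4}/24\big)\le2^{-16i}.$$
This proves (11). At intermediate levels $i\le j\le4i$ we have $e_j\le2^{3i}e_i\le2^{-i}$. Hence $e_j\le2^{-8k}$ for every $j\le K$.

**Step 2: the tail.** Put $q:=2^k$ and $\theta^{(k)}:=q\vartheta$, so that $\sum_j\theta_j^{(k)}\le2^{1-k}$. The sum $F$ depends on finitely many cells. On those cells, let
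$$\mathcal D:=\{z:F^{z,\vartheta}\le2^{-2k}\}.$$
By Step 1 and Markov's inequality, $\mathbb P(z\notin\mathcal D)\le25\cdot2^{-6k}$. The function $N$ in Talagrand's inequality therefore satisfies
$$\mathbb E\,2^{kN}\le(1-25\cdot2^{-6k})^{-q}\le\exp(2^{-k}).$$
By the definition of $N$, we have $z\le z^{(1)}+\dots+z^{(q)}+z'$, where each $z^{(i)}$ lies in $\mathcal D$ and $z'$ is the indicator of at most $N$ cells. Properties (L1) and (L3) give
$$F^{z,q\vartheta}\le\sum_{i=1}^qF^{z^{(i)},\vartheta}+F^{z',0}\le2^{-k}+HA_j^{-d}N.\qquad∎$$

### D. The Left Inequality in Theorem 1

**The flags are sparse.** The sequence $p_{r_K},\dots,p_{r_0}$ is a nonnegative martingale with mean $\rho$. By the maximal inequality, a cell is flagged with probability at most $2\rho\le1/2$.

Suppose a cell is flagged in generation $g<K$. Then the optimal classifiers at distances $r_{g+1}$ and $r_g$ disagree, so one of them is wrong. This has probability at most $2\varepsilon_{r_{g+1}}$. Consequently, for every $g\le K$ and conditionally on $z^{g+1},\dots,z^K$, the entries of $z^g$ are independent with means at most $4e^{-J_g}$.

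For $g<K$, (2), (6) and the minimality of $K$ give
$$J_g\ge\frac\beta{w(2^{g+5})}\ge\frac{\ell\,w(2^{K-1})}{w(2^{g+5})}\ge c\,2^{K-g}\ell .$$
Also $J_K\ge2^{-d}\ell$. For small enough $\rho_0$, we therefore have
$$k_g\ge k_0,\qquad J_g\le80k_g,\qquad4e^{-J_g}\le2^{-40k_g}/H,\qquad\sum_g2^{-k_g}\le\tfrac1{102}.$$

**Collisions with flagged cells.** Fix a time $s$. Conditionally on the higher generations, the path $y^{>g}$ is fixed. So Proposition 3 applies to $F_g$ and gives a variable $N_g$ that depends only on $z^g,\dots,z^K$. Taking conditional expectations in turn for $g=0,\dots,K$ yields
$$\mathbb E\,2^{\sum_gk_gN_g}\le\exp\Big(\sum_g2^{-k_g}\Big)\le2.$$
If the footprint contains a flagged cell at time $s$, then Proposition 2 and (7) give
$$1\le51\sum_g2^{-k_g}+H\sum_gA_g^{-d}N_g\le\frac12+\frac{80H}{\eta^d\beta}\sum_gk_gN_g .$$
By Markov's inequality, this has probability at most $2e^{-c\beta}$.

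**Collisions with unflagged cells.** The trajectory is a function of the flags. Given all flags, an unflagged cell is occupied with probability at most $\varepsilon_{16}/(1-2\rho)$. By (6), $\varepsilon_{16}\le e^{-\beta/w(16)}$, and $w(16)\le16^{md}$. Together with the previous step, this bounds the probability of a collision at any given time by
$$p:=Ce^{-c\beta}.$$

**Long flights.** By Proposition 2, a collision at time $s$ is determined by the layers at distance less than $14\cdot2^K$ from $s$. So the collision events satisfy the independence condition of the local lemma with $D=56\cdot2^K\le112\beta$. Since $\beta\ge2^{-d}\ell$ is large when $\rho_0$ is small, we have $4pD\le1$. Hence any $T$ consecutive steps are collision-free with probability at least $(1-2p)^T$.

**Starting from rest.** Let $t_0:=16\cdot2^K$. Run Algorithm 1 with the true flags in layers $t>t_0$, and with independently simulated flags of the same law in layers $t\le t_0$. Then delete every term $\xi_{j,n}\phi(2^{-j}t-n)$ that is nonzero at some $t\le0$.

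The resulting trajectory is feasible, vanishes for $t\le0$, and is unchanged for $t>t_0$. It is causal by Proposition 2, because $r_g>14\cdot2^g$. The true occupancies of layers $1,\dots,t_0$ are independent of the trajectory and of all later collisions. Therefore
$$R_T^\star\ge(1-\rho)^{Ht_0}(1-2p)^T .$$
It follows that $\lambda^\star\le4p$. Since $\beta$ is large, $\log(1/\lambda^\star)\ge c\beta=c\,\mathcal I/\Lambda^d$. ∎

### E. Proof of Theorem 2

**Upper bound on the failure probability.** Let $\mathbf o_t$ denote the $M$ frames at step $t$, with density $\sigma^M$. Backward induction gives
$$P_M^{\rm fail}=\int\min_{a_0}\cdots\int\min_{a_{T-1}}\sum_{\omega\in\mathrm{Fail}(a)}\mathbb P(\omega)\prod_t\sigma^M\big(\mathbf o_t\,|\,s_t(\omega,a_{0:t-1})\big)\,d\mathbf o_{T-1}\cdots d\mathbf o_0 .$$
For nonnegative numbers, $\min(x+x',y)\le\min(x,y)+\min(x',y)$. Apply this repeatedly, from the innermost minimum outward, and use $\mathbb P(\omega)\le1$. We obtain $P_M^{\rm fail}\le\sum_\tau V^\tau$. Here $V^\tau$ is the same nested expression, with the sum replaced by the product of densities for $\omega=\tau(a)$.

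Fix $\tau$ and $\mu$. For a prefix $v=a_{0:t-1}$ of positive $\mu$-probability, let $U_v$ be the informativity (3) of $s_t$ given $v$. Let $V_v(\mathbf o_{0:t-1})$ be the part of $V^\tau$ that begins with the integral over $\mathbf o_t$. We claim that
$$V_v\le\exp\mathbb E_\mu\Big[\sum_{k<t}\log\sigma^M(\mathbf o_k|s_k)-M\sum_{k=t}^{T-1}U_{a_{0:k-1}}\ \Big|\ v\Big].$$
For $t=T$ this is an equality. For the inductive step, bound the minimum over $a_t$ by the geometric mean with weights $\mu(a_t|v)$. Then integrate over $\mathbf o_t$, using the following consequence of (3):
$$\int\exp\mathbb E_\mu\big[\log\sigma^M(\mathbf o_t|s_t)\mid v\big]\,d\mathbf o_t=e^{-MU_v}.$$
At the empty prefix the claim reads $V^\tau\le e^{-MU(\tau,\mu)}$. We may optimize $\mu$ separately for each trap, and the number of traps does not depend on $M$. So the exponent is at least $\min_\tau\max_\mu U(\tau,\mu)$.

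**Lower bound on the failure probability.** Fix $\tau$ and $\epsilon>0$. Consider families $q=(q_v)$, indexed by action prefixes, of laws that have finite divergence from every $\sigma(\cdot|s)$. These families form a convex set. The minimizers in (3) qualify, because each is bounded by a multiple of $\sum_s\sigma(\cdot|s)$. Define the convex functions
$$D_a(q):=\sum_t\mathbb D\big(q_{a_{0:t-1}}\,\big\|\,\sigma(\cdot\,|\,s_t(\tau(a),a_{0:t-1}))\big).$$
By (3), $\inf_q\mathbb E_\mu D_a(q)=U(\tau,\mu)$. The minimax theorem for finitely many convex functions then gives a family $q$ with
$$\max_aD_a(q)\le\max_\mu U(\tau,\mu)+\epsilon .$$

Take an optimal deterministic policy. After each prefix $v$, feed it $M$ independent frames from $q_v$. Some sequence $a$ is then played with probability at least $|\mathcal A|^{-T}$. In other words, the set of observation sequences that produce $a$ has at least this probability under $\prod_tq_{a_{0:t-1}}^M$.

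Compare this product law with the observation law of scenario $\tau(a)$ under the actions $a$. By the law of large numbers, their log-likelihood ratio is at most $M(D_a(q)+\epsilon)$ with probability tending to one under the product law. The convergence is uniform over the finitely many $a$. Changing measure gives, for large $M$,
$$P_M^{\rm fail}\ge\tfrac12\,\mathbb P(\tau(a))\,|\mathcal A|^{-T}e^{-M(D_a(q)+\epsilon)}.$$
The exponent is therefore at most $\max_\mu U(\tau,\mu)+2\epsilon$ for every $\tau$ and $\epsilon$. ∎
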